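# How Steep Must a Sparse Autoencoder Penalty Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularized autoencoder is known to need a penalty with unbounded gradient if its global minima are always to reconstruct the data using the fewest latent dimensions. We determine what this guarantee actually requires. For arbitrary data we give a necessary and sufficient condition, with no regularity assumption. It forces the penalty to jump at zero, so every continuous penalty fails, even one with an infinite gradient. Our main result concerns data of fixed precision, for which a finite gradient is enough. For a single ReLU layer and $d$ samples of dimension $d$ with 8-bit entries, the smallest sufficient gradient of a normalized nondecreasing penalty is $2^{2^{d^{2-o(1)}}}$. The lower bound comes from one dataset per dimension, with entries in $\{0,\dots,5\}$, that does not depend on the penalty.

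## 1 Introduction

Let $X\in\mathbb R^{d\times n}$ hold samples $x^{(1)},\dots,x^{(n)}$, and let $\mu_x(\cdot\,;\theta):\mathbb R^\kappa\to\mathbb R^d$ be a decoder with $\theta\in\Theta$. Together these form an *instance*. An encoder produces codes $Z\in\mathbb R^{\kappa\times n}$, with columns $z^{(i)}$ and rows $z_k$. We consider the objective

$$
\mathcal L_{g,h}(\theta,Z)=g(E)+\frac1d\sum_{k=1}^{\kappa}h(u_k),\qquad
E=\frac1{dn}\sum_{i=1}^n\big\|x^{(i)}-\mu_x(z^{(i)};\theta)\big\|_2^2,\quad u_k=\frac1n\|z_k\|_2^2. \tag{1}
$$

Here $g,h:[0,\infty)\to\mathbb R$ are translated so that $g(0)=h(0)=0$, and any trade-off parameter is absorbed into them.

Latent dimension $k$ is *active* if $z_k\ne0$. The *sparsity* $r$ of an instance is the least number of active dimensions compatible with $E=0$. We consider instances for which it exists and $r<d$. A point $(\theta,Z)$ with $E=0$ and $r$ active dimensions is an *optimal sparse reconstruction*.

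We call $(g,h)$ *exact* on an instance if every point that is not an optimal sparse reconstruction has strictly larger loss than some point that is. When (1) has a global minimum, this says precisely that all global minima are optimal sparse reconstructions.

Anonymous (n.d.) studied (1) with $g=h$ to explain the large gradients of variational autoencoders (VAEs). Theorem 1 of that paper states that exactness on all instances requires $h$ to have an unbounded gradient around zero. Its proof treats concave nondecreasing $h$, builds a special nonlinear decoder, and shrinks the data by an amount that depends on $h$. As in that proof, we let the encoder produce any $Z$. The same paper observes that the indicator $\mathcal I[u>0]$ is exact. Dai et al. (2021) develop the necessity of infinite gradients further. These results leave open which penalties between the two extremes work, and whether the obstruction persists for ordinary decoders and quantized data.

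Related questions have been studied in sparse estimation. For a fixed linear system, $\ell_p$ and $\ell_0$ minimization agree once $p$ is small enough (Peng et al., 2015), whereas any fixed $p$ can fail (Lu & Zhang, 2010). Continuous surrogates, including capped penalties, can be exact when tuned to the problem (Le Thi et al., 2015; Soubies et al., 2017; Liu et al., 2018). We are not aware of earlier bounds on the steepness required when the decoder is learned.

Section 2 characterizes the pairs that are exact on every instance. Section 3 contains the main result, which locates the required steepness at fixed precision through nearly matching lower and upper bounds. All proofs appear in the supplementary.

## 2 Exact Penalties for Arbitrary Data

An exact penalty must prefer $r$ active dimensions, however large, to $r+1$ active dimensions, however small. It must also prefer them to any reconstruction error. Nothing else is needed.

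**Theorem 1** *Fix $d,\kappa,n$ and $1\le r<\min(d,\kappa)$.*

*(a) An arbitrary pair $(g,h)$ is exact on every instance with these dimensions and sparsity $r$ if and only if*

$$
r\,h(a)<(r+1)\,h(b)\quad\text{and}\quad r\,h(a)<d\,g(b)\qquad\text{for all }a,b>0. \tag{2}
$$

*When $g=h$, the first inequality implies the second.*

*(b) Let $h$ be nondecreasing and $2\le r\le n$. Then the first inequality is already necessary for exactness on all data of sparsity $r$ under the single decoder $\mu_x(z;W)=Wz$, $W\in[0,1]^{d\times\kappa}$.*

Condition (2) gives
$$\inf_{u>0}h(u)\ge\frac r{r+1}\sup_{u>0}h(u)>0.$$
An exact penalty is therefore within a factor $1+1/r$ of a multiple of the indicator. This implies the unbounded-gradient theorem, and it also excludes every penalty that is continuous at zero, such as $u^p$ for any $p>0$. The proof is elementary. The geometry in part (b) adapts an ill-posed semi-nonnegative factorization due to Gillis & Kumar (2015).

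## 3 Implications for ReLU Decoders at Fixed Precision

The counterexamples behind Theorem 1 use numbers of unlimited precision. We now restrict the data to small integers and fix the standard decoder

$$
\mu_x(z;W)=\max(Wz,0),\qquad W\in[-1,1]^{d\times d}, \tag{3}
$$

with every weight trainable and $\kappa=n=d$.

### 3.1 Analysis with Respect to Penalty Steepness

**Insufficient Steepness:** One dataset forces the penalty to be almost constant over a doubly exponential range of scales.

**Theorem 2** *There is an absolute constant $c$ with the following property. For every $\eta\in(0,1)$ and every $d\ge d_0(\eta)$, there is $X\in\{0,\dots,5\}^{d\times d}$, of sparsity $r<d$ under (3), such that every pair $(g,h)$ that is exact on this instance, with $h$ nondecreasing, satisfies*

$$
h(\varepsilon)>(1-\eta)\,h(1/\varepsilon),\qquad\text{where}\quad\varepsilon=2^{-2^N},\quad N=d^2e^{-c\sqrt{\log d}}. \tag{4}
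$$

*If (4) fails, there is a point with zero error and $r+1$ active dimensions whose loss is at most that of every optimal sparse reconstruction.*

The competing point has zero error. Hence no choice of $g$ avoids the conclusion, and neither does imposing $E=0$ as a constraint.

The proof draws on several known ideas. Fitting a ReLU layer is a matrix completion problem with sign constraints (Saul, 2022). Polynomial equations can be encoded as rank conditions (Buss et al., 1999; Shitov, 2016). Repeated squaring produces doubly exponentially small numbers (see Jeronimo et al., 2013). Progression-free sets (Behrend, 1946) keep overlapping products from interfering, as in Ruzsa & Szemerédi (1978) and Coppersmith & Winograd (1990).

We use these tools to place $d^{2-o(1)}$ successive squarings in a $d\times d$ dataset. A further construction makes all but seven active dimensions of every sparsest code enormous. With one more active dimension, all of them can be moderate and many of them tiny.

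**Suitable Steepness:** A gradient of essentially this order suffices, for any fixed depth.

**Theorem 3** *There is an absolute constant $c'$ with the following property. For all integers $d\ge2$ and $L,\ell\ge1$, there is a nondecreasing piecewise linear $h$, with $h(0)=0$, $h(1)=1$ and Lipschitz constant at most $2^{\ell\,2^{c'Ld^2}}$, such that $\mathcal L_{h,h}$ attains its minimum, and does so only at optimal sparse reconstructions, whenever:*

- *the decoder is a feedforward network of at most $L$ ReLU or linear layers, with all widths, including $\kappa$, at most $d$;*
- *each weight and bias either ranges over $[-1,1]$ or is fixed at zero;*
- *there are $n\le d$ samples, with integer entries of magnitude at most $2^\ell$, and the sparsity satisfies $r<d$.*

To compare the two bounds, consider nondecreasing $h$ with $h(0)=0$ and $h(1)=1$ such that $(h,h)$ is exact under (3) for every $X\in\{0,\dots,255\}^{d\times d}$ of sparsity below $d$. Let $\Lambda(d)$ be the infimum of their Lipschitz constants.

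**Corollary 4** *As $d\to\infty$, we have $\log_2\log_2\Lambda(d)=d^{2-o(1)}$.*

Indeed, (4) with $\eta=1/2$ gives $h(\varepsilon)>1/2$, so $\Lambda(d)\ge1/(2\varepsilon)$. Theorem 3 gives $\log_2\log_2\Lambda(d)=O(d^2)$.

### 3.2 Practical Considerations

Theorem 2 also limits the usual approximations to the indicator. Take $\eta=1/2$, any $\lambda>0$ and any $g$.

- For $h(u)=\lambda u^p$, exactness requires $\varepsilon^{2p}>1/2$, that is, $p<2^{-N-1}$.
- For $h(u)=\lambda\log(1+u/\gamma)$, it requires $(1+\varepsilon/\gamma)^2>1+1/(\varepsilon\gamma)$. This implies $\gamma<2\varepsilon^3$.

These requirements hold even if the penalty is tuned after seeing the data. In the second case, a floating-point representation of $\gamma$ would need $d^{2-o(1)}$ bits for its exponent alone.

The results are worst-case statements about exact sparsity under the deterministic objective (1). They make no claim about typical data, thresholded sparsity, or the VAE bound itself. A factor $e^{O(\sqrt{\log d})}$ remains between our two estimates of $\log_2\log_2\Lambda(d)$.

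## References

Anonymous. When do variational autoencoders know what they don't know? Manuscript under double-blind review, n.d.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

J. Buss, G. Frandsen, and J. Shallit. The computational complexity of some problems of linear algebra. *Journal of Computer and System Sciences*, 58, 1999.

D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation*, 9, 1990.

B. Dai, L. K. Wenliang, and D. Wipf. On the value of infinite gradients in variational autoencoder models. *Advances in Neural Information Processing Systems*, 2021.

N. Gillis and A. Kumar. Exact and heuristic algorithms for semi-nonnegative matrix factorization. *SIAM Journal on Matrix Analysis and Applications*, 36, 2015.

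G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, 23, 2013. arXiv:1112.0544.

H. A. Le Thi, T. Pham Dinh, H. M. Le, and X. T. Vo. DC approximation approaches for sparse optimization. *European Journal of Operational Research*, 244, 2015.

Y. Liu, S. Bi, and S. Pan. Equivalent Lipschitz surrogates for zero-norm and rank optimization problems. arXiv:1804.11062, 2018.

Z. Lu and Y. Zhang. Penalty decomposition methods for $\ell_0$-norm minimization. arXiv:1008.5372, 2010.

J. Peng, S. Yue, and H. Li. NP/CLP equivalence: A phenomenon hidden among sparsity models for information processing. arXiv:1501.02018, 2015.

I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai*, 18, 1978.

L. K. Saul. A nonlinear matrix decomposition for mining the zeros of sparse data. *SIAM Journal on Mathematics of Data Science*, 4, 2022.

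Y. Shitov. How hard is the tensor rank? arXiv:1611.01559, 2016.

E. Soubies, L. Blanc-Féraud, and G. Aubert. A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization. *SIAM Journal on Optimization*, 27, 2017.

---

# Supplementary File

Throughout, the *cost* of a point is $d\,\mathcal L_{g,h}$.

## 1. Proof of Theorem 1

**Sufficiency in (a).** Taking $a=b$ in the first inequality shows that $h>0$ on $(0,\infty)$. Since $d\ge r+1$, this also proves the assertion about $g=h$.

Fix an optimal sparse reconstruction, and let $a$ maximize $h$ among its nonzero $u_k$. Its cost is at most $rh(a)$. A point with $E>0$ costs at least $dg(E)>rh(a)$. A point with $E=0$ and more than $r$ active dimensions has at least $r+1$ penalty terms exceeding $\frac r{r+1}h(a)$, so it also costs more than $rh(a)$.

**Necessity in (a).** Let all samples equal one vector $x$ with $\|x\|^2=db$. Let $W_1$ have $r$ linearly independent columns summing to $x/\sqrt a$. Let $W_2$ have $r+1$ linearly independent columns summing to $x/\sqrt b$. The remaining columns of both are zero. Use the decoder $Wz$ with $W\in\{W_1,W_2\}$.

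Under $W_1$, zero error forces $r$ rows of $Z$ to be constantly $\sqrt a$. Under $W_2$, it forces $r+1$ rows to be constantly $\sqrt b$. So the sparsity is $r$, and the unique optimal sparse reconstruction costs $rh(a)$. There is a zero-error point under $W_2$ of cost $(r+1)h(b)$, and $Z=0$ costs $dg(b)$. Exactness gives (2).

**Part (b).** Let $v_1,\dots,v_r\in\mathbb R^{r-1}$ be the vertices of a regular simplex with center $0$ and inradius $1$. For $\lambda>0$ and $0<\tau\le1$, let the nonzero rows of $X$ be

$$\lambda(v_1,\tau),\ \dots,\ \lambda(v_r,\tau),\ \lambda(0,1)\ \in\mathbb R^r\subseteq\mathbb R^n.$$

This matrix has rank $r$. The $r$ latent rows $(\lambda/\tau)(v_i,\tau)$ reconstruct it with weights in $\{0,\tau,1/r\}$, so its sparsity is $r$.

The $r+1$ nonzero rows of $X$ can also serve as latent rows. Fix $\lambda$ so small that these have $u_k\le b$ for all $\tau\le1$. The resulting point costs at most $(r+1)h(b)$.

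In any optimal sparse reconstruction, the active rows $z_1,\dots,z_r$ form a basis of $\mathbb R^r$. Write the dual basis as $\varphi_k(v,y)=\langle p_k,v\rangle+q_ky$. The values of $\varphi_k$ on the rows of $X$ are entries of $W$, so they lie in $[0,1]$. Since the simplex contains the unit ball,
$$\|p_k\|\le\tau q_k\qquad\text{and}\qquad q_k\le1/\lambda.$$
Also $q_k>0$, because $\varphi_k\ne0$.

Write $z_k=(v,y)$ and pick $l\ne k$. From $\varphi_l(z_k)=0$ we get $|y|\le\tau\|v\|$. Therefore
$$1=\varphi_k(z_k)\le2\tau\|v\|/\lambda.$$
Every active row thus has norm at least $\lambda/(2\tau)$. For small $\tau$, every optimal sparse reconstruction costs at least $rh(a)$, and exactness gives $rh(a)<(r+1)h(b)$. ∎

## 2. Proof of Theorem 2

A *partial matrix* has fixed entries and free entries. An entry fixed at zero is *null*. A *completion* gives real values to the free entries, and it is *low* if all these values are at most $-2$.

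A *system* is a triple $(A,B,C)$ of partial matrices, where $C$ has the shape of $AB$. The three index sets in $A_{ij}B_{jl}$ are called *rows*, *pivots* and *columns*. The *size* of the system is the largest of their cardinalities. We identify a row with its vector in $A$ and a column with its vector in $B$. Both are indexed by pivots, and $e_j$ denotes a coordinate vector.

An *assignment* completes $A$ and $B$. Each fixed entry of $C$ defines an *equation* $(AB)_{il}=C_{il}$. Whenever we enlarge a system, new entries that we do not mention are null in $A$ and $B$ and free in $C$. All constants in $O(\cdot)$ are absolute.

### 2.1 Packing the squarings

**Lemma 5** *There is an absolute constant $c_1$ such that for every $m\ge2$ there are an integer $N_m\ge m^2e^{-c_1\sqrt{\log m}}$ and a system $G$ of size $O(m)$, with fixed entries in $\{-1,0,1\}$, having the following properties. Put $\delta=2^{-2^{N_m}}$.*

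1. *There are three output columns $ve_p-e_q$, $v'e_{p'}-e_{q'}$ and $v''e_{p''}-e_{q''}$, with $v,v',v''$ free and the six pivots distinct. Only the first output column is non-null at $p$.*
2. *Every assignment satisfying all equations has $(v,v',v'')=(-2,-2,-2-\delta)$.*
3. *There is a "true" assignment satisfying all equations. There is a "false" assignment with $(v,v',v'')=(-3,-3,-2)$ that satisfies all equations but one, which it misses by $\delta$. In both, the free entries of $A$ and $B$, and the entries of $AB$ at free positions of $C$, are at most $-2$ and have magnitude $O(m)$.*

**Proof.** *Step 1: wires.* To force free entries $A_{ij}$ and $B_{j'l}$ to be equal, add pivots $f,f'$ and fix $A_{if}=B_{f'l}=-1$. Add a row and a column

$$i^*=e_{j'}+e_f+\beta e_{f'},\qquad l^*=e_j+\alpha e_f-e_{f'},$$

with $\alpha,\beta$ free. Fix $C_{il^*}=C_{i^*l}=0$ and $C_{i^*l^*}=\mathcal I[j=j']$. The three new equations say that $A_{ij}=\alpha$, $B_{j'l}=\beta$ and $\alpha=\beta$. Old equations are unchanged, because old rows vanish at $f'$ and old columns vanish at $f$.

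To equate two free entries of $A$, wire both to a free entry of $B$ placed in a new column at a new pivot.

*Step 2: polynomial equations.* Give each scalar variable a *home*, which is a free entry of $A$ in a new row at a new pivot. Consider an equation $\sum_t\alpha_t\beta_t=0$ in which each factor is a variable or $\pm1$. Add one pivot per term, the row $(\alpha_t)$ and the column $(\beta_t)$, and fix their entry of $C$ at $0$. Each occurrence of a variable is a new free entry, equated with its home by Step 1.

For a bounded number of terms this uses $O(1)$ new indices. It covers any fixed integer polynomial of degree at most two whose quadratic coefficients are nonnegative.

We store every quantity $y$ below through the variable $\hat y=-2-y$. This substitution preserves quadratic coefficients and maps $[0,1]$ to $[-3,-2]$.

*Step 3: a banded chain.* Impose $y_{t-1}^2-y_t=0$ for $t=1,\dots,m$. Stage $0$ creates the home of $y_0$, and stage $t$ creates the home of $y_t$ and the $t$-th equation. Each stage adds $O(1)$ indices and refers only to itself and the preceding stage.

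Number the indices so that each stage occupies the same interval of constant length among rows, pivots and columns, inserting unused indices as needed. There is then an absolute integer $\omega\ge1$ such that the two indices of any non-null entry of $A$ or $B$, and of any equation, differ by at most $\omega$.

*Step 4: superposition.* By Behrend (1946), there is $S\subseteq\{1,\dots,m\}$ with $|S|\ge me^{-c_1\sqrt{\log m}}$ in which $s'+s''=2s$ implies $s'=s''=s$. Put $D=3\omega+1$. For each $s\in S$, place a copy of the chain, with its own free entries, in one common system by sending

$$\text{row }i\mapsto i,\qquad\text{pivot }j\mapsto j+Ds,\qquad\text{column }l\mapsto l+2Ds.$$

Only non-null entries of $A,B$ and fixed entries of $C$ are copied. Since $D>2\omega$, different copies occupy disjoint positions. The common system has size $O(m)$.

Suppose an equation of copy $s$, at position $(i,l)$, contains a term $A_{ij}B_{jl}$ whose factors come from copies $s'$ and $s''$. Then $j-i$, $l-j$ and $l-i$ are within $\omega$ of $Ds'$, $Ds''$ and $2Ds$, respectively. Hence $D|s'+s''-2s|\le3\omega$, which forces $s'=s''=s$. So each copy keeps exactly its original equations.

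Order the copies and equate the last variable of each with the first variable of the next. This adds $O(m)$ indices and yields one chain $y_0,\dots,y_{N_m}$ of squarings, with $N_m=m|S|$.

*Step 5: outputs.* Add quantities $\xi,\zeta$ and impose

$$2y_0-1=0,\qquad y_{N_m}\xi=0,\qquad y_{N_m}\xi+\zeta-y_{N_m}=0.$$

The unique solution has $y_{N_m}=\delta$ and $(\xi,\zeta)=(0,\delta)$. It defines the true assignment. For the false assignment, keep the $y_t$, take $(\xi,\zeta)=(1,0)$, and respect all wires. Only the middle equation fails, and it fails by $\delta$.

Add three columns, each with one free entry at a new pivot, and wire these entries to the homes of $\xi$, $\xi$ and $\zeta$. By the form of a wire, properties 1 and 2 hold. The only row that is non-null at either pivot of an output column is the row $i^*$ of its wire. We may therefore fix all other entries of $C$ in the output columns at zero, and these new equations hold identically.

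*Step 6: signs.* So far, all free entries of $A$ and $B$ lie in $[-3,-2]$ under both assignments. Replace $A$ by $[A\ \ I]$ and $B$ by $\left[\begin{smallmatrix}B\\T\end{smallmatrix}\right]$, where $T_{il}$ is free if $C_{il}$ is free and is null otherwise. This changes neither the equations nor the output columns. In each assignment, give a free $T_{il}$ the value $-2-|(AB)_{il}|$, computed from the old product. Property 3 follows. ∎

### 2.2 Making the sparsest completions large

Fix an integer $K\ge8$. Take copies $G_0,\dots,G_K$ of $G$ on disjoint indices, and fix $C$ at zero between rows and columns of different copies. Call these rows and columns *inner*, and let $\rho$ be the total number of pivots.

Let $b_k=v_ke_{p_k}-e_{q_k}$ be the first output of $G_k$. Let $b',b''$ be the other two outputs of $G_0$, with pivots $p',q',p'',q''$. The remaining $\rho-4$ pivots are *ordinary*. Put $e_*=e_{p'}+e_{q'}+e_{p''}$.

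Without adding pivots, add:

- *check rows* $a_k=-e_{p_k}-e_{p_0}$, for $k=1,\dots,K$;
- a *probe row* $w$, fixed at $1$ on $p',p''$ and free elsewhere;
- an *equalizer column* $-e_j-e_{q''}$ for each ordinary pivot $j$;
- an *amplifier column* $e_*+t_je_j$, with $t_j$ free, for each ordinary pivot $j$;
- an *amplifier column* $e_*+2e_{p_l}$ for each check row $a_l$.

The entries of $C$ in the new rows are as follows.

| Column | Check row $a_k$ | Probe row |
|---|---|---|
| $b_0$ | $3$ | free |
| $b_l$, $l\ge1$ | $3\,\mathcal I[l=k]$ | $0$ |
| $b'$, $b''$ | $0$ | $0$ |
| other inner columns | $0$ | free |
| equalizer of $j$ | $\mathcal I[j\in\{p_k,p_0\}]$ | $2$ |
| amplifier of $j$ | $2\,\mathcal I[j\in\{p_k,p_0\}]$ | $-1$ |
| amplifier of $a_l$ | free if $l=k$, otherwise $0$ | $-1$ |

Entries between inner rows and new columns are free. Define

$$P=\begin{bmatrix}I_\rho&B\\A&C\end{bmatrix},$$

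whose fixed entries lie in $\{-1,\dots,3\}$.

Two disjoint rectangular blocks of $P$ are entirely free. Block $F_1$ consists of the free positions of the probe row. Block $F_2$ consists of the inner rows against the new columns.

Let $Q$ be the square submatrix of $P$ formed by the rows of the ordinary pivots and the check rows, against their respective amplifiers. It has order $\rho+K-4$. Its diagonal is free, and its other entries are $0$ or $2$.

**Lemma 6** *Assume $(3K+1)\delta\le1/2$.*

1. *Every completion of $P$ has rank at least $\rho+K$.*
2. *In a completion of rank $\rho+K$, every diagonal entry of $Q$ is at most $-1/((3K+1)\delta)$.*
3. *There is a completion $M^+$ of rank $\rho+K$. There is also a completion $M^-=M^\circ+\Delta$ with entries $O(m)$, where $M^\circ$ has rank $\rho$ and $\Delta$ has exactly $K+1$ nonzero entries, each of magnitude $\delta$. In both completions, the free entries outside $F_1\cup F_2$ are at most $-2$.*

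**Proof.** A completion has rank $\rho+\operatorname{rank}R$, where $R=C-AB$. Note that $R$ vanishes between rows and columns of different copies.

*Part 1.* Call $k$ *good* if $R$ vanishes on the block of $G_k$, and *bad* otherwise. If $k$ is good, then $v_k=-2$ by Lemma 5. Column $b_k$ of $R$, restricted to the check rows, is then the $k$-th coordinate vector of $\mathbb R^K$ if $k\ge1$, and the all-ones vector if $k=0$. Any $K$ of these $K+1$ vectors are independent.

Suppose some index is bad. For each bad $k$, select a column of $G_k$ on which its block of $R$ is nonzero. For each good $k$, select $b_k$. Consider a linear relation among these $K+1$ columns of $R$. Restricting it to the rows of each bad copy shows that the bad coefficients vanish. At most $K$ good columns remain, and restricting to the check rows shows that their coefficients vanish too. Thus $\operatorname{rank}R\ge K+1$.

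If all indices are good, the check rows and $b_1,\dots,b_K$ form an identity submatrix of $R$. So $\operatorname{rank}R\ge K$ in every case.

*Part 2.* If $\operatorname{rank}R=K$, all indices are good and the check rows span the row space of $R$. These rows of $R$ vanish on $b'$, $b''$ and the equalizers. Hence the probe equations in those columns hold, and they give

$$w_{q'}=-2,\qquad w_{q''}=-2-\delta,\qquad w_j=\delta\ \text{ for ordinary }j. \tag{5}$$

It follows that $R_{w,b_k}=-\delta(-2-1)=3\delta$ for $k\ge1$. The identity submatrix then determines the whole probe row of $R$:

$$R_{w,\cdot}=3\delta\sum_{k=1}^KR_{a_k,\cdot}. \tag{6}$$

Consider an amplifier with vector $\beta$, and let $\chi_k$ be its entry of $C$ in check row $a_k$. Since $\langle w,e_*\rangle=0$, equation (6) in this column is equivalent to

$$\sum_{j\text{ ordinary}}\beta_j+3\sum_{k=1}^K(\chi_k+\beta_{p_k}+\beta_{p_0})=-\frac1\delta. \tag{7}$$

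Exactly one free entry occurs on the left, namely the diagonal entry of $Q$. Its total coefficient is $1$, $3$, $4$ or $3K+1$. All fixed terms on the left are nonnegative, which proves the bound.

*Part 3.* For $M^+$, use the true assignment in every copy, define $w$ by (5), and solve (7) for the diagonal of $Q$. These diagonal entries are at most $-2$ by the assumption on $\delta$.

Fill the free entries of $C$ in the inner rows so that $R$ vanishes on those rows. Equation (6) holds at every fixed position of $C$ in the probe row. Both sides are zero on $b'$, $b''$ and the equalizers, both equal $3\delta$ on $b_1,\dots,b_K$, and (7) covers the amplifiers. Fill the remaining probe entries so that (6) holds everywhere. Then $\operatorname{rank}R=K$.

For $M^-$, use the false assignment in every copy and set
$$w_{q'}=-3,\qquad w_{q''}=-2,\qquad w_j=0\ \text{ and }\ t_j=-2\ \text{ for ordinary }j.$$
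Substitution shows that every fixed entry in the table equals the corresponding entry of $AB$. Fill all free entries of $C$ with those of $AB$. In the check rows this gives the value $-2$. Now $R$ has exactly one nonzero entry in each copy, of magnitude $\delta$. Take $M^\circ=\left[\begin{smallmatrix}I\\A\end{smallmatrix}\right][I\ \ B]$.

The remaining sign and size claims follow from Lemma 5 and the fact that, in $M^-$, each new row of $A$ and each new column of $B$ has at most four nonzero entries, all bounded. ∎

### 2.3 The dataset and the comparison of costs

**The dataset.** Border $P$ as

$$P'=\begin{bmatrix}I_2&V\\U&P\end{bmatrix}.$$

For $t=1,2$, column $t$ of $U$ is the indicator of the rows of $F_t$. Row $t$ of $V$ is free on the columns of $F_t$ and null elsewhere. Since $UV$ is supported on free positions of $P$, the completions of $P'$ are exactly the matrices

$$M'=\begin{bmatrix}I_2&V\\U&M+UV\end{bmatrix}$$

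with $V$ completed and $M$ a completion of $P$. Such a matrix has rank $2+\operatorname{rank}M$. For $M=M^\pm$, give every free entry of $V$ the value $-2-\max_{i,l}|M_{il}|$. This makes $M'$ low.

Next form

$$Y(M')=\begin{bmatrix}2&2\cdot\mathbf 1^\top\\2\cdot\mathbf 1&M'+2\cdot\mathbf 1\mathbf 1^\top\end{bmatrix}.$$

The Schur complement of the corner entry is $M'$, so this matrix has rank $3+\operatorname{rank}M$. Its fixed entries lie in $\{1,\dots,5\}$. Let $X$ have these fixed entries, and zeros at the free positions. Then $\max(Y,0)=X$ if and only if $Y=Y(M')$ for a low completion $M'$. Write $Y^\pm$ for the matrices obtained from $M^\pm$.

Set $K=\lceil8/\eta\rceil$ and $m=\lfloor c_2d/K\rfloor$. Choose the absolute constant $c_2\in(0,1)$ so that $X$ has fewer than $d$ rows and columns. Pad $X$ and $Y^\pm$ with zeros to size $d\times d$. For $d\ge d_0(\eta)$ we have

$$N_m\ge d^2e^{-(c_1+1)\sqrt{\log d}},\qquad\frac1{(3K+1)\delta}-4d>\frac{d^2}{\sqrt\delta}. \tag{8}$$

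In particular, Lemma 6 applies.

**Its sparsity.** Put $r=\rho+K+3$. This is the rank of $Y^+$, so $r<d$. Any zero-error point has $\operatorname{rank}(WZ)\ge r$, and hence at least $r$ active dimensions. Conversely, $Y^+$ factors as $WZ$ with $r$ active dimensions, using an orthonormal basis of its column space as weights. These weights lie in $[-1,1]$. So the sparsity is $r$.

**Every optimal sparse reconstruction is expensive.** At such a point, the unpadded part of $WZ$ comes from a completion $M$ of rank $\rho+K$. The rows of $Q$ meet neither $F_1$ nor $F_2$, so $WZ$ contains $Q+2\cdot\mathbf 1\mathbf 1^\top$ as a submatrix. This submatrix has order $r-7$, and it differs from the diagonal part of $Q$ by a matrix with entries in $[0,4]$. By Lemma 6, the $(r-7)$-th largest singular value satisfies

$$\sigma_{r-7}(WZ)\ge\frac1{(3K+1)\delta}-4d.$$

Suppose fewer than $r-7$ rows of $Z$ had $u_k\ge1/\delta$. Setting them to zero changes $WZ$ by a matrix of rank less than $r-7$. The remaining code $Z'$ satisfies $\|Z'\|_F\le d/\sqrt\delta$. Hence
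$$\sigma_{r-7}(WZ)\le\|W\|_F\|Z'\|_F\le d^2/\sqrt\delta,$$
contradicting (8). Since $h$ is nonnegative and nondecreasing, every optimal sparse reconstruction costs at least

$$(r-7)\,h(1/\delta). \tag{9}$$

**A competitor with one extra dimension.** Write $Y^-=Y^\circ+\Delta$, with $\Delta$ placed in the block corresponding to $P$. The same two Schur complements give $\operatorname{rank}Y^\circ=\rho+3=r-K$.

The entries of $Y^\circ$ are $O(d)$. Factoring it with orthonormal weight columns uses $r-K$ active dimensions, each with $u_k=O(d^3)$. This is at most $1/\delta$ for large $d$.

Represent each nonzero entry of $\Delta$ by one further dimension, with a coordinate vector as its weight column. Each such dimension has $u_k=\delta^2/d\le\delta$. The resulting point has zero error and $r+1\le d$ active dimensions. Its cost is at most

$$(r-K)\,h(1/\delta)+(K+1)\,h(\delta). \tag{10}$$

Take $c=c_1+1$, so that $\delta\le\varepsilon$ by (8). If (4) fails, monotonicity gives

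$$h(\delta)\le(1-\eta)h(1/\delta)\le\frac{K-7}{K+1}\,h(1/\delta).$$

Then (10) is at most (9), and $(g,h)$ is not exact. ∎

**High-level picture:** Each copy of $G$ can be switched off by an error of size $\delta$. Correcting all $K+1$ errors takes $K+1$ tiny latent dimensions. Leaving every copy on takes only $K$ dimensions, but it forces the probe coefficients to equal $\delta$, and the amplifiers then divide by $\delta$. An exact penalty must prefer about $K$ enormous dimensions to $K+1$ tiny ones.

## 3. Proof of Theorem 3

We use the degree-two case of Theorem 1 of Jeronimo et al. (2013). Let a nonempty compact subset of $\mathbb R^\nu$, $\nu\ge2$, be defined by $s$ polynomial equations and non-strict inequalities. Suppose these polynomials and an objective $f$ have degree at most two and integer coefficients of magnitude at most $H$. If the minimum of $f$ on the set is nonzero, its magnitude is at least

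$$\big(2^{4+\nu/2}\max\{H,2\nu+2s\}\big)^{-\nu4^\nu}. \tag{11}$$

Take as variables the network parameters, the codes, and the pre-activation and activation of each unit on each sample. The layer equations are quadratic. The relation $a=\max(t,0)$ is equivalent to
$$a\ge0,\qquad a\ge t,\qquad a(a-t)=0.$$
Thus $\nu,s=O(Ld^2)$ in both applications below. For $H\ge2$, the bound (11) is then at least $H^{-J}$, where $J=2^{O(Ld^2)}$ is a positive integer depending only on $d$ and $L$.

**A bounded optimal code.** Fix the active rows of some optimal sparse reconstruction. Introduce $\tau\in[0,1]$ and multiply every bias by $\tau$. Require a code $Z'$, supported on those rows and with entries in $[-1,1]$, to produce the output $\tau X$. With the parameters also varying, this defines a compact set with $H=2^\ell$.

By positive homogeneity, the set contains a point with $\tau>0$. Applying (11) to $f=-\tau$ gives a point with $\tau\ge1/R_0$, where $R_0=2^{\ell J}$. The code $Z'/\tau$ then yields an optimal sparse reconstruction with all $u_k\le R_0^2$.

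**Separation from sparser codes.** Put $R_1=2dR_0$ and restrict the entries of $Z$ to $[-R_1,R_1]$. For any set $T$ of fewer than $r$ latent dimensions, the polynomial
$$dn\Big(E+\sum_{k\notin T}u_k\Big)$$
is positive on the resulting compact set, by the definition of $r$. Its coefficients and those of the constraints are integers of magnitude at most $R_1^2$. Therefore

$$E+\sum_{k\notin T}u_k\ge(d+1)\gamma,\qquad\text{where}\quad\gamma=\frac{R_1^{-2J}}{d^2(d+1)}. \tag{12}$$

**The penalty.** Define

$$h(u)=\min(u/\gamma,1)+\max(u-R_0^2,0).$$

This function depends only on $d,L,\ell$. It is nondecreasing, with $h(0)=0$ and $h(1)=1$. Its Lipschitz constant is $1/\gamma\le2^{\ell\,2^{O(Ld^2)}}$. The bounded optimal code above costs at most $r$.

Now take any point of cost at most $r$. Since $r<d$, we have $h(E)<1$, so $E<\gamma$. Also $u_k\le R_0^2+d$ for all $k$, so every entry of $Z$ has magnitude at most $\sqrt{d(R_0^2+d)}\le R_1$.

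If $T=\{k:u_k\ge\gamma\}$ had fewer than $r$ elements, the left side of (12) would be less than $(d+1)\gamma$. So there are $r$ dimensions that each contribute at least $1$ to the cost. All other terms must vanish. As $h$ is positive away from zero, we get $E=0$ and exactly $r$ active dimensions, and the cost equals $r$.

The minimum cost is therefore $r$. It is attained, and only at optimal sparse reconstructions. ∎
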